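# Accelerated Clustered Federated Learning without Cluster Identities: Nesterov's Exponent for Minima of Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract:** In clustered federated learning, each client trains whichever of several models currently fits it best. Momentum has been proposed to speed up this process, but the known round bounds remain linear in the condition number $\kappa$. The obstacle is that the objective is a nonconvex minimum of $N$ convex functions, and successive gradients may come from different ones. This paper shows that acceleration is possible even if the server never learns which function produced a gradient. We give a randomized first-order method that finds an approximate stationary point of any minimum of $N$ smooth, strongly convex functions in $\kappa^{1/2+o(1)}\log(1/\varepsilon)$ queries, in any dimension, whenever $N=\kappa^{o(1)}$. A lower bound of order $N\sqrt\kappa$ shows that neither the exponent nor the condition on $N$ can be improved. For a fixed number of clusters with exact losses, a server that sees only averaged messages recovers every cluster optimum at this rate from any initialization.

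**Keywords:** acceleration; clusters; federated learning; momentum; oracle complexity

## 1. Introduction

Federated learning (FL) trains models on data held by many clients. When the clients have different tasks, the server can maintain $P$ models and let each client work on the one with the smallest local loss [2,3]. Since communication is expensive, the number of rounds is a central measure of performance.

Zhao et al. [1] added Polyak's momentum [4] to this scheme in order to accelerate it. Their theorem requires a good initialization and uses order $(L/(l\mu))\log(1/\varepsilon)$ rounds, where $l$ is the smallest cluster fraction. The momentum coefficient does not enter this count. Reference [6] likewise proved the same order of convergence for a generalized Lloyd method with and without momentum. For one convex function, in contrast, Nesterov's method [5] replaces the condition number by its square root. Reference [1] also pointed out a privacy concern: clients must report their estimated cluster.

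These two issues are connected. Acceleration combines many gradients of the *same* convex function. A server that neither sees nor controls the clients' choices cannot tell which of its past gradients belong together. We therefore ask whether the minimum of several convex functions can be optimized at an accelerated rate from unlabeled values and gradients. For $N$ functions, gradient descent needs $O(N\kappa\log(1/\varepsilon))$ queries. We know of no earlier dimension-free bound for this oracle with a smaller power of $\kappa$.

Our contributions are as follows:

- We attain the exponent $1/2$ for every minimum of $N=\kappa^{o(1)}$ smooth convex functions (Theorem 1 and Corollary 1).
- As an ingredient, we solve the strongly convex problem in dimension $r$ with a number of queries polynomial in $N$, $r$ and $\log\kappa$ (Lemma 4).
- We obtain accelerated recovery of all cluster optima, with no initialization or separation condition and no transmitted identities (Theorem 2).
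- We prove a lower bound for randomized algorithms, which shows that the exponent $1/2$ is attainable if and only if $N=\kappa^{o(1)}$ (Theorem 3).

Table 1 lists the main notation.

**Table 1.** Notation.

| Symbol | Definition |
|---|---|
| $P$, $K$ | numbers of models and of distinct client losses |
| $\phi_q$, $l_q$, $l$ | the $q$-th loss, the fraction of clients holding it, and $\min_q l_q$ |
| $N$ | upper bound on the number of convex pieces |
| $\Delta_0$ | initial objective value minus the infimum |
| $\lVert x\rVert_A$ | $\sqrt{x^\top Ax}$ |
| $[N]$ | $\{1,\dots,N\}$ |

Section 2 reviews related work, and Section 3 defines the problem. Sections 4 and 5 present the algorithm and its guarantees. Section 6 gives the lower bound, and Section 7 concludes.

## 2. Related Work

### 2.1. Clustered FL and Minima of Convex Functions

Reference [2] analyzed loss-based clustering from a warm start. References [7–9] instead compare the gradients or models of individual clients. Reference [10] developed secure aggregation that conceals cluster identities.

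On the optimization side, Reference [6] proved an $O(1/T)$ bound on squared gradients for sum-of-minimum objectives. That bound needs no convexity and does not depend on $N$. Reference [11] studied sums of minima of convex functions with access to the components and to exact convex subproblem solutions.

The closest black-box results concern unknown smooth pieces. Reference [12] obtained linear convergence by applying the pigeonhole principle to iterates in the same piece, a device that we also use. Reference [13] obtained accelerated rates. These works require the whole objective to be convex or weakly convex. A minimum of convex functions generally has concave kinks and is neither.

### 2.2. Momentum and Random-Walk Methods

Heavy-ball momentum with constant parameters does not accelerate on all smooth strongly convex functions [14], so a different method is needed even for $P=1$. We start from Nemirovski's acceleration by subspace minimization [15,16]. We combine it with relative-error proximal steps, as in [17], and nested regularization, as in [18]. The new point is to arrange the nesting so that one search space of dimension $\kappa^{o(1)}$ serves all hidden pieces at once.

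Our subspace solver draws on optimization by random walks [19], proposals along differences of samples [20], and the exchange argument for barycentric spanners [21]. The entropy argument for chains that do not mix is that of [22]; see also [23].

## 3. Preliminaries

Group the clients by their loss functions $\phi_1,\dots,\phi_K:\mathbb R^d\to\mathbb R$. The population model of [1,2] has $K=P$. With full-batch empirical losses, each client may form its own group. For $\chi=(\chi_1,\dots,\chi_P)$, the objective is

$$F(\chi)=\sum_{q=1}^K l_q\min_{p\in[P]}\phi_q(\chi_p)=\min_{a:[K]\to[P]}F_a(\chi),\qquad F_a(\chi)=\sum_q l_q\phi_q(\chi_{a(q)}).\tag{1}$$

**Local computation.** The server broadcasts $\chi$. Each client chooses its best model, breaking ties by the smallest index. Its message consists of its loss there and a vector of $\mathbb R^{Pd}$ with its gradient in the chosen block and zeros elsewhere.

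**Global aggregation.** The server receives only the average message, namely $F(\chi)$ and $\nabla F_a(\chi)$ for the chosen assignment $a$. It cannot ask clients to keep an earlier choice.

This is an instance of the following problem, with $N=P^K$. Let

$$f=\min_{j\in[N]}f_j .$$

A query at $x$ returns $f(x)$ and $\nabla f(x):=\nabla f_{j(x)}(x)$. Here $j(x)$ is a minimizing index selected by a fixed measurable rule. We call $f_{j(x)}$ the *active piece*. Its index is not revealed.

Adding a known quadratic or restricting to an affine subspace preserves this structure. If the pieces of such a function $h$ are $L$-smooth, then

$$h\big(x-\nabla h(x)/L\big)\le h(x)-\|\nabla h(x)\|^2/(2L).\tag{2}$$

**Definition 1.** *Let $A\succ0$ and $H=h+\frac12\|\cdot-y\|_{A^{-1}}^2$. A point $x$ is an $A$-step of $h$ from $y$ if*

$$\|\nabla H(x)\|_A^2\le H(y)-H(x).\tag{3}$$

This condition can be checked with the oracle and is invariant under linear changes of variables.

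## 4. Nested Subspace Momentum Algorithm

Given $\kappa\ge16$, set

$$\omega=\ln(N\ln\kappa),\quad J=\Big\lceil\sqrt{\ln\kappa/\omega}\,\Big\rceil,\quad b=\lceil\kappa^{1/(2J)}\rceil\ge2,\quad \lambda=\frac\kappa L,\quad L'=\frac{b^{2J}}\lambda\ge L .$$

The method is the call STEP$(f,x_0,\lambda I,0)$ of Algorithm 1. A long step is assembled from steps that are $b^2$ times shorter, except on the span of earlier displacements and gradients, where they keep their full length. This span replaces the momentum buffer.

---

**Algorithm 1** STEP$(h,y,A,i)$.

1. Set $H=h+\frac12\|\cdot-y\|^2_{A^{-1}}$, $z=y$ and $V=\{0\}$.
2. If $i<J$:
   - let the columns of $Z$ be a basis of $V$ with $Z^\top A^{-1}Z=I$;
   - set $x=\mathrm{STEP}\big(H,\ z,\ b^{-2}A+(1-b^{-2})ZZ^\top,\ i+1\big)$;
   - add $x-z$ and $A\nabla H(x)$ to the span $V$, and set $z=x$.
3. If $i=J$:
   - set $x=\mathrm{SEARCH}\big(H|_{z+\operatorname{range}(A-I/L')},\ z,\ 1/\lambda,\ 3\lambda L'\big)$;
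   - set $z=x-\nabla H(x)/(3L')$.
4. If (3) holds, return $x$. Otherwise go to line 2.

---

SEARCH$(h,z,\alpha,k)$ works in an $r$-dimensional space on which the pieces are $\alpha$-strongly convex and $\alpha k$-smooth. It seeks a point with

$$\|\nabla h(x)\|^2\le\alpha\,\big(h(z)-h(x)\big).\tag{4}$$

If $r=0$, it returns $z$. Otherwise its parameters are

$$\theta=\frac1{4(r+1)},\quad \eta=\frac{\theta^3}{11N},\quad \tau_0=\frac{\eta}{4(2k^2r)^r},\quad \Lambda=2+2\ln\frac{2k}{\tau_0},$$

$$S=N\Big(r+1+\Big\lceil r\log_2\frac{2k}{\tau_0}\Big\rceil\Big)+1,\qquad M=\lceil4NS/\theta\rceil,$$

and the least positive integer $T$ with

$$\Lambda(M^2+r)\sqrt{8r\ln(1+2k^2T)/T}\le\eta/2.\tag{5}$$

Both $M$ and $T$ are polynomial in $N$, $r$ and $\ln(2k)$.

---

**Algorithm 2** SEARCH$(h,z,\alpha,k)$. Test $z$, every $y$ and every sample against (4), and return the first point that passes.

1. Set $y=z-\nabla h(z)/(\alpha k)$.
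2. Begin an *epoch*. Rescale lengths and values so that $\alpha=1$ and $h(z)-h(y)=1$. Put $U=\{x:h(x)\le h(y)\}$.
3. Draw samples $X_1,\dots,X_M$ in turn, each as follows.
   - Let $\mathcal D$ consist of the coordinate vectors and the unit vectors along differences of earlier samples of this epoch.
   - Start uniformly in the ball of radius $1/k$ around $y-\nabla h(y)/k$.
   - Make $t$ moves, with $t$ uniform in $\{0,\dots,T-1\}$. In each move, stay put with probability $1/2$. Otherwise draw $v$ uniformly from $\mathcal D$ and $\tau\in[-2k,2k]$ with density $1/(\Lambda\max\{|\tau|,\tau_0\})$. Move by $\tau v$ if the new point is in $U$.
4. Let $y$ be the point of smallest value among the $X_s-\nabla h(X_s)/k$. Go to line 2.

---

## 5. Theoretical Guarantees

**Assumption 1.** *(Convexity and smoothness): Every $f_j$ is convex and has an $L$-Lipschitz gradient.*

**Assumption 2.** *(Gradient domination): Every $f_j$ satisfies $\|\nabla f_j\|^2\ge2\mu(f_j-\inf f_j)$.*

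Assumption 2 holds for $\mu$-strongly convex pieces. If the $\phi_q$ are $L$-smooth and $\mu$-strongly convex, the pieces $F_a$ satisfy both assumptions with constants $L$ and $l\mu$. Indeed, $F_a$ is $l\mu$-strongly convex in the models it uses and constant in the others.

Write

$$Q(N,\kappa)=\sqrt\kappa\,\exp\!\Big(C\omega+C\sqrt{\omega\ln\kappa}\Big),\qquad\omega=\ln(N\ln\kappa),$$

where the absolute constant $C$ may differ between statements. If $N=\kappa^{o(1)}$, then $Q(N,\kappa)=\kappa^{1/2+o(1)}$.

**Theorem 1.** *Under Assumption 1, for any $x_0$ and $\kappa\ge16$, the call* STEP$(f,x_0,\lambda I,0)$ *makes at most $Q(N,\kappa)$ queries in expectation and returns a point $x$ with*

$$\|\nabla f(x)\|^2\le\frac{3L}{\kappa}\big(f(x_0)-f(x)\big).$$

**Corollary 1.** *A point with $f(x)\le f(x_0)$ and $\|\nabla f(x)\|\le\gamma$ can be found with the following expected numbers of queries:*

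1. *$Q(N,\max\{16,3L\Delta_0/\gamma^2\})$ under Assumption 1, given $\Delta_0$;*
2. *$Q(N,\max\{16,L/\mu\})\ln(2+\mu\Delta_0/\gamma^2)$ under Assumptions 1 and 2.*

For fixed $N$, the first bound is $\gamma^{-1-o(1)}$, compared with $\gamma^{-2}$ for gradient descent. For the clustered objective, stationarity can be upgraded to global optimality.

**Theorem 2.** *Let $K\le P$, and let each $\phi_q$ be $L$-smooth and $\mu$-strongly convex with minimizer $\chi_q^*$. Put $\kappa=\max\{16,L/(l\mu)\}$, and let $\varepsilon>0$ and $\delta\in(0,1)$. From any initialization, the server of Section 3 can compute models such that, with probability at least $1-\delta$, every group $q$ chooses a model within distance $\varepsilon$ of $\chi^*_q$. The expected number of rounds is at most*

$$Q(P^K,\kappa)\,\ln\frac{2+\Delta_0/(L\varepsilon^2)}{\delta}.$$

Theorem 1 and Corollary 1 are proved in Appendix B, and Theorem 2 in Appendix C.

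**Remark 1.** *The method uses gradients only inside $\{f\le f(x_0)\}$ and merely rejects points outside it. In Theorem 1 and Corollary 1, $N$ therefore only needs to bound the number of pieces active somewhere in this set.*

The proof of Theorem 1 rests on four lemmas.

**Lemma 1.** *If $x$ is an $A$-step of $h$ from $y$ and $D=h(y)-h(x)$, then $\|x-y\|^2_{A^{-1}}\le2D$ and $\|\nabla h(x)\|_A^2\le3D$.*

**Proof of Lemma 1.** Let $u=\|\nabla H(x)\|_A$ and $s=\|x-y\|_{A^{-1}}$. Condition (3) says that $u^2+s^2/2\le D$. Moreover, $\|\nabla h(x)\|_A^2\le(u+s)^2\le3(u^2+s^2/2)$. □

The next lemma is the source of acceleration. A step that is $b^2$ times longer costs only $O(Nb\log b)$ shorter steps.

**Lemma 2.** *For $i<J$, the loop of Algorithm 1 makes at most $n:=N\big(10b\lceil\log_2(5b^4)\rceil+2\big)$ iterations.*

**Proof of Lemma 2.** Change variables so that $A=I$. The pieces of $H$ are then 1-strongly convex. Let $x_0=y,x_1,x_2,\dots$ be the iterates, and let $\Pi_t$ project orthogonally onto $V$ as it stands before iteration $t$. Put

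$$g_t=\nabla H(x_t),\qquad w_t=(I-\Pi_t)g_t,\qquad d_t=H(x_{t-1})-H(x_t).$$

Iteration $t$ is a step with matrix $\Pi_t+b^{-2}(I-\Pi_t)$. By Lemma 1,

$$\|\Pi_tg_t\|^2+b^{-2}\|w_t\|^2\le3d_t,\qquad b^2\|(I-\Pi_t)(x_t-x_{t-1})\|^2\le2d_t.\tag{6}$$

The vectors $w_t$ are pairwise orthogonal. Each is also orthogonal to all earlier displacements.

Fix a piece with minimizer $x^*$ and minimum value $H^*$. Let $t_0<t_1<\cdots$ be the iterations at which it is active, and put $e_s=H(x_{t_s})-H^*$. The $e_s$ are nonnegative, and $d_{t_s}\le e_{s-1}-e_s$ for $s\ge1$. For such $s$ and $t=t_s$, strong convexity and (6) give

$$\begin{aligned}e_s&\le\langle g_t,x_t-x^*\rangle-\tfrac12\|x_t-x^*\|^2\\&\le\tfrac12\|\Pi_tg_t\|^2+\langle w_t,x_t-x_{t-1}\rangle+\langle w_t,x_{t_0}-x^*\rangle\\&\le4d_t+\langle w_t,x_{t_0}-x^*\rangle .\end{aligned}$$

The second line uses $w_t\perp x_{t-1}-x_{t_0}$, and the third uses $3/2+\sqrt6<4$.

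Sum over $s=1,\dots,10b$. We have $\sum_s d_{t_s}\le e_0$ and $\|x_{t_0}-x^*\|^2\le2e_0$. By orthogonality, $\|\sum_s w_{t_s}\|^2\le3b^2e_0$. Hence

$$10b\,e_{10b}\le(4+\sqrt6\,b)e_0\le5b\,e_0 .$$

The argument applies from any starting visit, so the gap halves every $10b$ visits. For $s=10b\lceil\log_2(5b^4)\rceil$ we obtain $e_s\le e_0/(5b^4)$.

By (6), $\|g_t\|^2\le3b^2d_t$ for all $t$. In particular, $e_0\le\frac12\|g_{t_0}\|^2\le\frac32b^2d_{t_0}$. At $t=t_{s+1}$ it follows that

$$\|g_t\|^2\le3b^2e_s\le d_{t_0}\le H(y)-H(x_t),$$

and the loop stops. No piece is therefore active in more than $s+2$ iterations. □

The sum $\sum_s w_{t_s}$ acts as a separate momentum buffer for one piece. It appears only in the analysis, which is why labels are unnecessary.

**Lemma 3.** *For $i=J$, the search space has dimension at most $2nJ$, and the pieces of $H$ are $1/\lambda$-strongly convex and $3L'$-smooth. The loop makes at most $20N$ iterations.*

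**Proof of Lemma 3.** Since $ZZ^\top\preceq A$, induction shows that at depth $i$,

$$A=\lambda b^{-2i}I+B\preceq\lambda I,\qquad B\succeq0,\qquad\operatorname{rank}B\le2ni .$$

The accumulated quadratics have total smoothness at most $\sum_{i\le J}b^{2i}/\lambda\le2L'$. This proves the first sentence.

Let $W=\operatorname{range}B$ and $g_t=\nabla H(x_t)$. Let $d_t$ be the total decrease of $H(z)$ in iteration $t$. By (4) and (2),

$$d_t\ge\lambda\|\Pi_Wg_t\|^2+\|g_t\|^2/(6L')\ge\|g_t\|_A^2/6 .$$

Suppose one piece is active at $x_t$ in iterations $t_0<\dots<t_{19}$. It is 1-strongly convex in $\|\cdot\|_{A^{-1}}$, so

$$\sum_{s=1}^{18}d_{t_s}\le H(x_{t_0})-H(x_{t_{19}})\le\tfrac12\|g_{t_0}\|_A^2\le3d_{t_0}.$$

Some $t\in\{t_1,\dots,t_{18}\}$ then has $\|g_t\|_A^2\le6d_t\le d_{t_0}\le H(y)-H(x_t)$. The loop would have stopped there, a contradiction. □

**Lemma 4.** *Let $h$ be a minimum of $N$ functions on $\mathbb R^r$ that are $\alpha$-strongly convex and $\alpha k$-smooth, with $k\ge2$. Algorithm 2 finds a point satisfying (4) with an expected number of queries polynomial in $N$, $r$ and $\ln(2k)$.*

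The proof of Lemma 4 is given in Appendix A.

## 6. Lower Bound and Analysis

### 6.1. Switching Can Defeat a Single Momentum Buffer

The following example is modeled on the cycles of [14]. Identify $\mathbb R^2$ with $\mathbb C$. Put $\zeta=e^{\mathrm i\pi/4}$, $c=\zeta-0.9(1-\zeta^{-1})$ and $f(x)=\min_{j\in[8]}\frac12|x-c\zeta^j|^2$. Since $|\arg c|<\pi/8$, the center closest to $\zeta^t$ is $c\zeta^t$. Hence $x_t=\zeta^t$ solves

$$x_{t+1}=x_t-\nabla f(x_t)+0.9(x_t-x_{t-1}).$$

This heavy-ball iteration converges on each piece alone, but it has a periodic orbit on their minimum.

### 6.2. Optimality of the Exponent

The construction chains together smoothed Nemirovski functions of the kind used in [24,25].

**Theorem 3.** *Let $N\ge1$ and $\kappa\ge300$. There is a dimension in which the following holds. For every randomized algorithm, there is a minimum $f$ of $N$ functions that are $\mu$-strongly convex and $L$-smooth, with $L/\mu\le\kappa$, such that with probability at least $1/2$ each of the first $N\lfloor\sqrt{\kappa/300}\rfloor$ queries satisfies*

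$$\|\nabla f(x)\|^2>\frac{\mu\,(f(0)-\min f)}{40N\sqrt\kappa}.$$

**Proof of Theorem 3.** In this proof, let $n=\lfloor\sqrt{\kappa/300}\rfloor$, $\mu=1/(100n^2)$ and $L=3$. Write $x=(u_1,\dots,u_N)$ with $u_j\in\mathbb R^D$. Independently for each block, draw a uniformly random orthonormal family $v_{j,1},\dots,v_{j,n}$. Define

$$g_j(u)=\max\Big\{\max_{i\le n}\big[\langle v_{j,i},u\rangle+10(n-i+1)\big],\ 2\|u\|-140n^{3/2}\Big\},$$

$$G_j(u)=\min_w\big\{g_j(w)+\tfrac12\|u-w\|^2\big\}.$$

The Moreau envelope $G_j$ is convex, 1-smooth and 2-Lipschitz, and $g_j-2\le G_j\le g_j$. Its value and gradient at $u$ depend only on $g_j$ within distance 2 of $u$. Set

$$f_j(x)=\tfrac\mu2\|x\|^2+2\sum_{i<j}G_i(u_i)+G_j(u_j),$$

and break ties by the smallest index. Then

$$f_{j+1}-f_j=G_j(u_j)+G_{j+1}(u_{j+1}).\tag{7}$$

*Gradients are large while $G_N(u_N)>0$.* At $u=-50n\sum_iv_{j,i}$ we have $G_j(u)+\frac\mu2\|u\|^2\le-40n+12.5n$. Thus $G_j\le-27n$ at the minimizer of $f_j$.

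For $j<N$, that minimizer has $u_{j+1}=0$, so (7) is at most $-17n$ there. Wherever $f_j$ is active, (7) is nonnegative. Since (7) is $2\sqrt2$-Lipschitz, such a point is at distance at least $6n$ from the minimizer. The same distance bound holds for $j=N$ if $G_N(u_N)>0$. In both cases,

$$\|\nabla f(x)\|^2\ge(6n\mu)^2=0.36\mu .$$

Averaging the linear terms gives $g_j(u)\ge-\|u\|/\sqrt n$. Hence each block contributes at least $-204n$ to any piece, and $f(0)-\min f\le214Nn\le13N\sqrt\kappa$. As $13/40<0.36$, it suffices to show that all $Nn$ queries have $G_N(u_N)>0$.

*Each query reveals at most one new vector.* List the vectors block by block as $v^1,\dots,v^{Nn}$. Call a query *blind* to $v^s$ if its corresponding block $u$ has $|\langle v^s,u\rangle|\le1$ or $\|u\|\ge R:=152n^{3/2}$.

Suppose query $t$ is blind to every $v^s$ with $s\ge t$, and let $v^t$ lie in block $p$. Then $G_j(u_j)>0$ for all $j\ge p$. By (7), the active piece has index at most $p$. Within distance 2 of $u_p$, the linear terms after that of $v^t$ are dominated by the term of $v^t$ or by the norm term. Deleting those terms and the pieces beyond $p$ therefore leaves the answer unchanged.

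Run the algorithm against the oracle that always makes these deletions at query $t$. That query then depends only on the random seed and on $v^1,\dots,v^{t-1}$. Conditionally on these, each $v^s$ with $s\ge t$ is uniform on the unit sphere of a subspace of dimension at least $D-n$. By Chebyshev's inequality, blindness to it fails with probability at most $R^2/(D-n)$.

For $D\ge n+2(NnR)^2$, all blindness conditions hold with probability at least $1/2$. The true run then coincides with the modified run, and $G_N(u_N)>0$ at every query. Averaging over the random vectors yields a fixed $f$. □

### 6.3. Results Analysis

At the tolerance of Theorem 3, the query complexity lies between $\Omega(N\sqrt\kappa)$ and $Q(N,\kappa)$. It is therefore $\kappa^{1/2+o(1)}$ exactly when $N=\kappa^{o(1)}$.

The exponent is also optimal for (1). If all clients share one loss, a round can be simulated by $P$ queries to that loss. The case $N=1$ of Theorem 3 then requires $\Omega(\sqrt\kappa/P)$ rounds.

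## 7. Conclusions

Nesterov's exponent extends from convex functions to minima of $\kappa^{o(1)}$ convex functions, without any knowledge of the active piece. In clustered FL, this gives acceleration while clients choose their models freely and the server sees only averages.

The results have limits. They assume exact losses and full participation, so they do not address the sampling error studied in [1,2]. The number of pieces can be exponential in the number of distinct losses. Not transmitting identities is not a formal privacy guarantee. The polynomial in Lemma 4 has high degree, so the method establishes a complexity bound and is not yet practical. Whether $O(N\sqrt\kappa\log(1/\varepsilon))$ queries suffice remains open.

## Appendix A. Proof of Lemma 4

Fix an epoch and work in its rescaled units. Since $y$ failed (4), $\|\nabla h(y)\|>1$. The quadratic upper bound at $y$ then shows that the starting ball lies in $U$. Put

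$$U_j=\{h_j\le h(y)\},\qquad\Gamma_j=h(y)-\min h_j .$$

Call $j$ *regular* if $1/(2k)<\Gamma_j\le k$. In that case $U_j$ is convex with diameter at most $2\sqrt{2k}\le2k$.

Condition on the earlier samples, and let $\rho$ be the density of the next one. We also write $\rho(E)$ for the probability of a set $E$.

**Step 1: the density is nearly constant on chords.** Let $E\subseteq U$ be a convex body of diameter at most $2k$, and let $v\in\mathcal D$. Let $\rho_v$ be obtained by averaging $\rho$ over each chord of $E$ parallel to $v$. We claim that

$$\rho\le(kr)^r,\qquad\int_E|\rho-\rho_v|\le\eta.\tag{A1}$$

Let $\mathsf Q$ be the kernel of one proposal, including rejection. The measure $\pi(dx,dx')=dx\,\mathsf Q(x,dx')$ on $U\times U$ is symmetric. Hence the densities after $t$ moves satisfy

$$\rho_{t+1}(x)=\int\tfrac12\big(\rho_t(x)+\rho_t(x')\big)\,\mathsf Q(x,dx').$$

The starting density is at most $(kr)^r$, and averaging preserves this bound.

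For $\varphi(a)=a\ln a$ and $a,a'\ge0$,

$$\frac{\varphi(a)+\varphi(a')}2-\varphi\Big(\frac{a+a'}2\Big)\ge\frac{(a-a')^2}{4(a+a')},$$

with $0/0=0$. Put $I(\rho)=\int|\rho(x)-\rho(x')|\,d\pi$. The Jensen and Cauchy–Schwarz inequalities give

$$\int\varphi(\rho_t)-\int\varphi(\rho_{t+1})\ge I(\rho_t)^2/8 .$$

The density $\rho_T$ is supported in a ball of radius $1/k+2kT$, so the total decrease is at most $r\ln(1+2k^2T)$. Since $I$ is convex and $\rho$ is the mean of $\rho_0,\dots,\rho_{T-1}$,

$$I(\rho)\le\sqrt{8r\ln(1+2k^2T)/T}.$$

On a chord of length $s\ge\tau_0$, the density of $\tau$ for a move between any two points is at least $1/(\Lambda s)$. By (5), these chords contribute at most $\Lambda|\mathcal D|I(\rho)\le\eta/2$ to the integral in (A1). The shorter chords have total mass at most $(kr)^r\tau_0(2k)^{r-1}\le\eta/4$, so they contribute at most $\eta/2$. This proves (A1).

**Step 2: some mass lies deep inside.** Let $E$ be as above, with $\rho(E)\ge1/(2N)$. Take affine coordinates whose axes are parallel to vectors of $\mathcal D$. Suppose that $E\subseteq[-10/\theta,10/\theta]^r$ and that $E$ contains the points $c\pm2\theta e_i$ for all $i$. We claim that

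$$\rho\big(\theta c+(1-\theta)E\big)\ge\theta/(2N).\tag{A2}$$

The integral bound in (A1) is unaffected by the change of coordinates. Let $\psi(x)=\inf\{s>0:x\in c+s(E-c)\}$. This function is convex, equals 1 on the boundary of $E$, and has $|\partial_i\psi|\le1/(2\theta)$. Therefore

$$\Psi_i=\partial_i\big[(1-\psi(x))(x_i-c_i)\big]$$

integrates to zero on each chord in direction $e_i$, and $|\Psi_i|\le11/\theta^2$ on $E$.

By Euler's identity, $\sum_i\Psi_i=(r+1)(1-\psi)-1$ almost everywhere. Applying (A1) in each direction gives

$$\Big|\int_E\big((r+1)(1-\psi)-1\big)\rho\Big|\le\frac{11r\eta}{\theta^2}\le\frac1{4N}\le\frac{\rho(E)}2 .$$

Thus $\int_E(1-\psi)\rho\ge2\theta\rho(E)$. Since $0\le1-\psi\le1$ on $E$, the set $\{\psi\le1-\theta\}$ has mass at least $\theta\rho(E)$. This is (A2).

**Step 3: an epoch is useful with probability at least $1/2$.** Call the epoch *useful* if some sample $X$ satisfies one of the following:

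- (a) the piece $j$ active at $X$ has $\Gamma_j\le1/(2k)$;
- (b) the piece $j$ active at $X$ has $\Gamma_j>k$;
- (c) $h_j(X)\le h(y)-\theta\Gamma_j/2$ for some regular $j$.

For the analysis only, keep for each regular $j$ a list of samples in $U_j$, initially empty. A sample $X\in U_j$ updates the list by two rules.

- If the list has at most $r$ points, append $X$ when the list is empty or $X$ is at distance at least $\tau_0$ from its affine hull.
- If the list is $z_0,\dots,z_r$, write $X=z_0+\sum_i\xi_i(z_i-z_0)$. If some $|\xi_i|>2$, replace one such $z_i$ by $X$.

For a full list, $|\det(z_1-z_0,\dots,z_r-z_0)|$ lies in $[\tau_0^r,(2k)^r]$, and each replacement at least doubles it. There are therefore at most $S-1$ updates in total.

We show that each sample, conditionally on the past, causes an update or satisfies (a), (b) or (c) with probability at least $\theta/(2N)$. Some piece $j$ is active at $X$ with probability at least $1/N$. If $j$ is not regular, we are done. Otherwise $\rho(U_j)\ge1/N$.

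Suppose first that its list is not full. The part of $U_j$ within distance $\tau_0$ of any hyperplane has mass at most $2\tau_0(2k)^{r-1}(kr)^r\le1/(2N)$. Hence $X$ is appended with probability at least $1/(2N)$.

Now suppose that the list is full. Use the coordinates $\xi$, whose axes are parallel to vectors of $\mathcal D$, and put $E_0=U_j\cap[-2,2]^r$. If $\rho(E_0)<1/(2N)$, a replacement has probability at least $1/(2N)$.

Otherwise, let $x^*$ minimize $h_j$. Put $a=x^*$ if $\|x^*\|_\infty\le10/\theta$, and $a=(10/\theta)x^*/\|x^*\|_\infty$ if not. In both cases $a\in U_j$. Let $c_0$ be the centroid of the list, and define

$$E=\operatorname{conv}(E_0\cup\{a\})\subseteq U_j,\qquad c=(a+c_0)/2 .$$

The simplex spanned by the list lies in $E_0$ and contains $c_0\pm e_i/(r+1)$. Hence $c\pm2\theta e_i\in E$. By (A2), with probability at least $\theta/(2N)$ we have $X=\theta c+(1-\theta)x'$ for some $x'\in E$.

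If $a=x^*$, convexity of $h_j$ gives (c). Otherwise $\sigma a_i=10/\theta$ for some coordinate $i$ and sign $\sigma$. Since $\sigma x'_i\ge-2$ on $E$,

$$\sigma X_i\ge\tfrac\theta2(10/\theta-1)-2>2,$$

and $X$ causes a replacement.

If sampling continued at this success rate, the expected time to $S$ successes would be at most $2NS/\theta\le M/2$. By Markov's inequality, the epoch contains $S$ successes with probability at least $1/2$. They cannot all be updates, so the epoch is then useful.

**Step 4: there are few useful epochs.** In the original units,

$$\Gamma_j=\frac{h(y)-\min h_j}{h(z)-h(y)}.$$

Its positive part never increases from one epoch to the next.

In case (a), $\|\nabla h(X)\|^2\le2k\Gamma_j\le1$, so $X$ passes (4).

In case (b), the gradient step from $X$ reaches a value at most $\min h_j+(1-1/k)\Gamma_j=h(y)-\Gamma_j/k$. From then on $\Gamma_j\le k$, so this case occurs at most once per piece.

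In case (c), a regular $\Gamma_j$ shrinks by a factor $1-\theta/2$ or better. This occurs at most $1+(2/\theta)\ln(2k^2)$ times per piece.

The expected number of epochs is thus $O(Nr\ln(2k))$, and each uses $O(MT)$ queries. □

## Appendix B. Proofs of Theorem 1 and Corollary 1

**Proof of Theorem 1.** The output is a $\lambda I$-step, so Lemma 1 gives the gradient bound. By Lemmas 2 and 3, there are at most $20Nn^J$ calls to SEARCH. Each has $r\le2nJ$ and $k=3b^{2J}$. By Lemma 4, the expected number of queries, including all tests, is at most $n^J(NbJ)^{O(1)}$.

We have

$$n=O(Nb\ln b),\qquad b^J\le2^J\sqrt\kappa,\qquad \ln b\le\min\{\ln\kappa,\ 1+\sqrt{\omega\ln\kappa}\}.$$

The logarithm of the expected cost is therefore at most

$$\tfrac12\ln\kappa+O(J\omega+\ln b)=\tfrac12\ln\kappa+O\big(\omega+\sqrt{\omega\ln\kappa}\big).\qquad\square$$

**Proof of Corollary 1.** The first part is immediate from Theorem 1. For the second, repeat the call, each time from the previous output. If a call decreases $f$ by $D$ and returns gradient $g$, then $\|g\|^2\le3\mu D$.

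Fix a piece. Let $e_s$ be the gap to its infimum at the $s$-th output where it is active, and put $e_0=\Delta_0$. At that output, $D\le e_{s-1}-e_s$ and $e_s\le\|g\|^2/(2\mu)\le3D/2$. Hence $e_s\le\frac35e_{s-1}$ and $\|g\|^2\le3\mu(3/5)^{s-1}\Delta_0$.

Thus $O(N\ln(2+\mu\Delta_0/\gamma^2))$ calls suffice. The factor $N$ is absorbed by enlarging $C$. □

## Appendix C. Proof of Theorem 2

We alternate Corollary 1 with the classical device of splitting a model by a small perturbation [26]. Put $N=P^K$, $\gamma=l\mu\varepsilon/(16\sqrt P)$ and $s=\gamma/(4Ld)$. A *stage* has three parts.

1. Apply Corollary 1 to reach $\chi$ with $\|\nabla F(\chi)\|\le\gamma/(2\sqrt\kappa)$.
2. Make $\lceil6P^2\ln(N/\delta)\rceil$ independent trials. In each, draw $(p,p')$ uniformly from $[P]^2$ and $\zeta\sim\mathcal N(0,I_d)$. Obtain $\chi'$ from $\chi$ by replacing $\chi_{p'}$ with $\chi_p+s\zeta$. Accept if $F(\chi')\le F(\chi)$ and $\|\nabla F(\chi')\|\ge\gamma$.
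3. If a trial is accepted, start a new stage from $\chi'-\nabla F(\chi')/L$. Otherwise output $\chi$.

**Number of stages.** Let $a$ be the assignment at $\chi$. Then $F(\chi)-\min F_a\le\gamma^2/(8\kappa l\mu)\le\gamma^2/(8L)$. After an accepted trial, (2) lowers the value by at least $\gamma^2/(2L)$, to below $\min F_a$. The assignment $a$ cannot recur at the end of part 1, so there are at most $N$ stages.

The logarithm in Corollary 1 is at most $\ln(2+1024P\kappa^2\Delta_0/(L\varepsilon^2))$. Powers of $N$ and $\ln\kappa$ are absorbed into $Q$, which gives the round bound.

**Correctness.** Suppose some group $q$ has $\|\chi_{a(q)}-\chi_q^*\|>\varepsilon$. For every group $i$, put $g_i=\nabla\phi_i(\chi_{a(q)})$, and let $W$ be the span of these vectors. Strong convexity gives $\|g_q\|>\mu\varepsilon\ge16\gamma$.

If $q$ were alone on its model, then $\|\nabla F(\chi)\|>l\mu\varepsilon$, contrary to part 1. So two groups share a model. Since $K\le P$, some model is unused.

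With probability at least $1/(6P^2)$, a trial picks $p=a(q)$, an unused $p'$, and a vector $\zeta$ with

$$\langle g_q,\zeta\rangle\le-\|g_q\|/2,\qquad\|\Pi_W\zeta\|^2\le16P,\qquad\|\zeta\|^2\le16d .$$

Indeed, the first event has probability greater than $0.3$, and each of the others fails with probability at most $1/16$. We show that such a trial is accepted.

Since $p'$ was unused, $F(\chi')\le F(\chi)$. By smoothness,

$$\phi_q(\chi_p+s\zeta)-\phi_q(\chi_p)\le-s\big(\|g_q\|/2-2\gamma\big)<0,$$

so group $q$ chooses the new model. Let $\mathcal I$ be the set of all groups that choose it. The model $\chi_p$ is still offered, so convexity gives $\langle g_i,\zeta\rangle\le0$ for every $i\in\mathcal I$. Consequently,

$$\Big\|\sum_{i\in\mathcal I}l_ig_i\Big\|\ge\frac{l\,\|g_q\|}{2\|\Pi_W\zeta\|}\ge2\gamma .$$

Block $p'$ of $\nabla F(\chi')$ differs from this sum by at most $Ls\|\zeta\|\le\gamma$. Hence the trial is accepted.

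A stage therefore outputs incorrect models with probability at most $\delta/N$. A union bound over the stages completes the proof. □
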